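\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dr}{d_{\mathbf r}}
\newcommand{\ii}{\mathrm i}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The sawtooth of the discrete total variation\\ and the limits of continuous approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
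The null probabilities of the discrete total variation of a multinomial histogram, with $n$
cells and $N$ observations, oscillate around a smooth curve. We find the exact order of this
oscillation for every fixed $n\ge3$ as $N\to\infty$. Let $p$ be the least divisor of $n$
greater than $2$. Under the uniform null the first periodic term of the local expansion has
relative order $N^{-\kappa/2}$, where $\kappa=n-1-2n/p$, except that $\kappa=n/2$ when $p=4$
and $N$ is odd. The first formula also holds for the centered statistic under any positive
rational null, when the expected counts are integers. In both settings every regular continuous
approximation has a continuity-corrected Kolmogorov error of at least
$(C-o(1))N^{-(\kappa+1)/2}$, with an explicit and optimal constant $C>0$. The regular
approximations include the normal, gamma and beta laws with arbitrary parameters, and Edgeworth
series. For the uniform null and $n\ge4$, the number of local maxima on the scale $\sqrt N$ is of
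order $\sqrt N$ exactly when $n=6$, or $n=4$ and $N$ is even. This accounts for the secondary
maxima found in exact tables by Bani\'c and Elezovi\'c. Finally, if a positive rational null
gives the statistic a lattice step $1/Q$ with $Q\nmid2^{n-1}$, then every regular distribution
function has error of order at least $N^{-1/2}$, for any fixed $n\ge3$. Its half-span rule misses
the exact critical value on a set of levels whose measure does not tend to zero.
\end{abstract}

\section{Introduction}

Consider a histogram $X\sim\Mult(N;\mathbf r)$ on $n\ge3$ ordered cells. We take
$r_j=q_j/L$, where the $q_j$ are positive integers without a common factor and $L$ is their sum.
Put $D_j=X_{j+1}-X_j$, $\Delta_j=r_{j+1}-r_j$ and $\tilde D=D-N\Delta$. The centered discrete
total variation (DTV) is
\[
	\dr=\sum_{j=1}^{n-1}|\tilde D_j| .
\]
For the uniform null it is the statistic $d$ of the comb test~\cite{ct}; the centered form comes
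from~\cite{gct}. We ask how accurately a continuous law can reproduce the null law of $\dr$.

The number of cells and the null are fixed throughout, $N\to\infty$, and
\[
	m=n-1,\qquad \eps=N^{-1/2}.
\]
We write $\varphi$ for the density on $\R^m$ of the nondegenerate Gaussian limit of
$\eps\tilde D$, and $f$, $F$ for the density and the distribution function of the limit of
$\eps\dr$. A \emph{window} is a compact interval $J\subset(0,\infty)$ of positive length. Most
results concern two settings in which $\dr$ is an integer:
\begin{itemize}
\item[(U)] the null is uniform, and $N$ stays in one residue class modulo $n$;
\item[(I)] the null is any positive rational one, and $N$ runs through the multiples of $L$.
\end{itemize}
Let $p$ be the least divisor of $n$ with $p>2$, so that $p$ is an odd prime or $p=4$. Setting~(U)
with $p=4$ and $N$ odd is called the \emph{exceptional case}. Define
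\begin{equation}\label{eq:kappa}
	\kappa=\begin{cases}n/2&\text{in the exceptional case},\\
	n-1-2n/p&\text{otherwise}.\end{cases}
\end{equation}

\paragraph{Place among the papers on the DTV.}
Bani\'c and Elezovi\'c~\cite{exact} compute the exact null laws, determine their lattices and
calibrate continuous approximations against them. For the uniform null with $n=3$ they prove a
local limit theorem with a sawtooth of period $3$~\cite[Theorem~3.2]{exact}. Their tables also
show secondary maxima at $n=4$ and $n=6$~\cite[Numerical observation~2.2]{limit}, which are left
unexplained. Problem~3 of~\cite[Section~6]{exact} asks for the first periodic term of the uniform
law and for its effect on these maxima. Problem~2 asks for a local law on each residue class under
a general null, and Problem~4 for better approximations of the tail. We determine the periodic
term for all $n\ge3$, give the leading term in Problem~2, and bound what a regular continuous
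approximation can achieve. We know of no earlier determination of the periodic term for any
$n\ge4$.

\paragraph{Relation to the literature.}
Periodic corrections for lattice laws originate with Esseen~\cite{esseen}; see
Yarnold~\cite{yarnold} for convex sets and Kolassa and McCullagh~\cite{km} for the continuity
correction. Riemann sums over rational polyhedra have full expansions indexed by the faces
(Tate~\cite{tate}, Berline and Vergne~\cite{bv}, Paradan and Vergne~\cite{pv}). The principle
that faces govern the periods of the coefficients is due to McMullen~\cite{mcmullen}. Our
Theorem~\ref{thm:expansion} is an expansion of this known type. We prove it with a generating
function which, without the smooth weight, is the one of Ikeda and Yamamoto~\cite{iy} for lens
spaces. Lauret, Miatello and Rossetti~\cite{lmr,lmr2} identified it with the count of points of a
congruence lattice by their $\ell^1$ norm. These works do not say which periodic term is the first
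to survive for the DTV. The difficulty is cancellation: the terms of period $2$ are much smaller
than a count of faces predicts, and the leading term of period $4$ vanishes for odd $N$. The
exponent~\eqref{eq:kappa}, the proof that no further cancellation occurs, and the lower bounds
are the new results here.

\paragraph{Contributions.}
\begin{enumerate}
\item In (U) and (I), the first periodic term of the local expansion has relative order exactly
$N^{-\kappa/2}$, and we give it explicitly (Theorem~\ref{thm:order}).
\item For the uniform null and $n\ge4$, we count the local maxima in a window up to $o(\sqrt N)$
(Theorem~\ref{thm:maxima}). The secondary maxima persist, and their number grows like $\sqrt N$,
for $n=6$ and for $n=4$ with $N$ even. For $n=4$ with $N$ odd we show only that the number is
$o(\sqrt N)$.
\item In (U) and (I), the best error of an approximation that is regular in the sense of
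Definition~\ref{def:regular} has order $N^{-(\kappa+1)/2}$, with a sharp constant. Any such
approximation gives a wrong critical value on a set of levels of measure at least
$cN^{-\kappa/2}$, and this order is attained on compact ranges of levels
(Theorem~\ref{thm:optimal}).
\item For every positive rational null we prove a local limit theorem on the true lattice
(Theorem~\ref{thm:generallocal}). If the step is $1/Q$ with $Q\nmid2^{n-1}$, the lower bounds
hold with $\kappa=0$ for regular distribution functions (Theorem~\ref{thm:general}).
\end{enumerate}
Table~\ref{tab:kappa} shows how irregularly the answer depends on $n$.

\begin{table}[ht]
\centering\small
\caption{Uniform null: the order $\kappa$ of the sawtooth. The optimal error has order
$N^{-(\kappa+1)/2}$. For $n=4,8,20$ and odd $N$, add $1$ to $\kappa$.}
\label{tab:kappa}
\begin{tabular}{lccccccccccccc}
\toprule
$n$&3&4&5&6&7&8&9&10&11&12&20&30&50\\
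\midrule
$p$&3&4&5&3&7&4&3&5&11&3&4&3&5\\
$\kappa$&0&1&2&1&4&3&2&5&8&3&9&9&29\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organisation.}
The expansion is derived in Section~\ref{sec:expansion}, and its first periodic term in
Section~\ref{sec:first}. Section~\ref{sec:lower} contains the lower bounds, and
Section~\ref{sec:open} lists what remains open.

\section{The local expansion}\label{sec:expansion}

\subsection{The law of the edge vector}

Since $N+\sum_jjD_j=nX_n$, a vector $D\in\Z^m$ is the difference vector of an integer vector
with sum $N$ if and only if
\begin{equation}\label{eq:congruence}
	N+\sum_{j=1}^mjD_j\equiv0\pmod n .
\end{equation}
Let $\Lambda_N$ be the set of the corresponding vectors $D-N\Delta$. We identify $x\in\R^m$ with
the vector $\xi\in\R^n$ for which $\sum_j\xi_j=0$ and $x_j=\xi_{j+1}-\xi_j$. The next lemma is
the classical lattice Edgeworth expansion, cf.~\cite[\S22]{br}.

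\begin{lemma}\label{lem:stirling}
There are polynomials $P_0=1,P_1,P_2,\ldots$ such that, for every $R$,
\[
	\sum_{z\in\Lambda_N}\Bigl|\Pr(\tilde D=z)-n\eps^m\sum_{\ell<R}\eps^\ell(P_\ell\varphi)(\eps z)\Bigr|
	=O(\eps^R).
\]
Under the uniform null, $\varphi$ is proportional to $e^{-n|\xi|^2/2}$ and
$P_1=\frac{n^2}6\sum_j\xi_j^3$.
\end{lemma}

\begin{proof}
Let the counts be $N\mathbf r+\sqrt N\xi$ with $|\xi|\le\log N$. Stirling's series expands their
probability as
\[
	\frac{\eps^m}{(2\pi)^{m/2}\prod_jr_j^{1/2}}\exp\Bigl(-\sum_j\frac{\xi_j^2}{2r_j}\Bigr)
	\Bigl(1+\eps\sum_j\Bigl(\frac{\xi_j^3}{6r_j^2}-\frac{\xi_j}{2r_j}\Bigr)+\cdots\Bigr).
\]
After $R+1$ terms the relative error is $\eps^{R+1}$ times a power of $\log N$. The factor in
front of the last bracket is $n\eps^m\varphi(x)$, because $(\xi_1,\ldots,\xi_m)\mapsto x$ has
determinant $\pm n$. On $|\xi|>\log N$ the law (by Hoeffding's inequality) and the Gaussian terms
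have total mass smaller than every power of $\eps$.
\end{proof}

In (U) and (I) we have $\Lambda_N=\{z\in\Z^m:t+\sum_jjz_j\equiv0\pmod n\}$, with $t=N$ in (U) and
$t=0$ in (I). For an $n$-th root of unity $w$ and a function $h$ on $\R^m$ put
\[
	S_w[h](k)=\sum_{z\in\Z^m,\ |z|_1=k}h(\eps z)\,w^{\sum_jjz_j}.
\]
We detect the congruence by averaging over $w$, and symmetrize by the identity
$S_{\bar w}[h]=S_w[h(-\,\cdot)]$. With $h=\sum_{\ell<R}\eps^\ell P_\ell\varphi$, the lemma gives,
uniformly in $k$,
\begin{equation}\label{eq:characters}
	\Pr(\dr=k)=\eps^m\sum_{w^n=1}S_w[h_w](k)+O(\eps^R),\qquad
	h_w(x)=\tfrac12\bigl(w^th(x)+\bar w^th(-x)\bigr).
\end{equation}

\subsection{Sums over spheres}

Let $I\subset\{1,\ldots,m\}$ be non-empty and let $\sigma\in\{\pm1\}^I$. For $\tau$ in the
simplex $T_I=\{\tau\in[0,1]^I:\sum_j\tau_j=1\}$ put $v_\tau=\sum_{j\in I}\sigma_j\tau_j\mathbf e_j$,
and define
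\[
	\psi_\sigma[h](y)=y^{|I|-1}\int_{T_I}h(yv_\tau)\,d\tau,\qquad \psi_\sigma=\psi_\sigma[\varphi].
\]
Here $d\tau$ is Lebesgue measure in any $|I|-1$ of the coordinates, and a unit mass if $|I|=1$.
Thus $\psi_\sigma[h]$ is the density of $|x|_1$ under the weight $h$ on the cone
\[
	C_\sigma=\{x:\ \sigma_jx_j>0\ \text{for }j\in I,\ x_j=0\ \text{for }j\notin I\}.
\]
In particular $\psi_\sigma=\psi_{-\sigma}>0$ on $(0,\infty)$, and
$f=\sum_{\sigma\in\{\pm1\}^m}\psi_\sigma$. Let $\mathcal A$ be the class of entire functions each
of whose derivatives is $O(e^{-cy^2})$ on $[0,\infty)$ for some $c>0$.

For $n$-th roots of unity $w,\zeta$, call the edge $j$ \emph{resonant} if
$w^j\in\{\zeta,\zeta^{-1}\}$. Let $I=I(w,\zeta)\subset\{1,\ldots,m\}$ be the set of resonant
edges, and put
\[
	\Sigma=\{\sigma\in\{\pm1\}^I:w^{j\sigma_j}=\zeta\ \text{for all }j\in I\},\qquad
	\nu=\begin{cases}m-|I|,&\zeta^2=1,\\0,&\zeta^2\ne1,\end{cases}\qquad
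	M(w,\zeta)=|I|-\nu .
\]
If $\zeta^2\ne1$, then $\Sigma$ has one element; otherwise it contains all sign vectors. We use
the kernel
\[
	K(u,v)=\sum_{z\in\Z}u^{|z|}v^z=\frac{1-u^2}{(1-uv)(1-u/v)} .
\]
Below, $\sim$ means that the series may be cut off at any order, with an error of the order of the
first omitted power of $\eps$, uniformly in $k\ge1$.

\begin{lemma}[Sums over spheres]\label{lem:spheres}
Let $h$ be a complex polynomial times $\varphi$. There are $A_{w,\zeta,\ell}\in\mathcal A$ with
\[
	S_w[h](k)\sim\sum_{\zeta:\ I(w,\zeta)\ne\emptyset}\zeta^k\,\eps^{1-M(w,\zeta)}
	\sum_{\ell\ge0}\eps^\ell A_{w,\zeta,\ell}(\eps k).
\]
The leading coefficient is
$A_{w,\zeta,0}=c_{w,\zeta}\,(d/dy)^\nu\sum_{\sigma\in\Sigma}\psi_\sigma[h]$, where
\[
	c_{w,\zeta}=\lim_{s\to0}s^{-\nu}\prod_{j\notin I}K(\zeta^{-1}e^{-s},w^j).
\]
\end{lemma}

\begin{proof}
Put $y=\eps k$. For $y>1/\eps$ both sides are smaller than every power of $\eps$, so let
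$y\le1/\eps$. Write $h(x)=\int\hat h(\theta)e^{\ii\theta\cdot x}d\theta$, where $\hat h$ is a
Schwartz function. Then $S_w[h](k)=\int\hat h(\theta)\,b_k(\eps\theta)\,d\theta$, where
\[
	\sum_{k\ge0}b_k(\eta)u^k=B(u,\eta):=\prod_{j=1}^mK(u,w^je^{\ii\eta_j}).
\]
Let $\delta=1/n$. Since $|b_k|\le(2k+1)^m$, the range $|\eps\theta|_\infty>\delta/2$ contributes
less than every power of $\eps$. Assume from now on that $\eta=\eps\theta$ has
$|\eta|_\infty\le\delta/2$.

\emph{Poles.} The function $B(\cdot,\eta)$ is rational and bounded at infinity. Its poles lie in
the disjoint sets $\{u=\zeta^{-1}e^{-s}:|s|<\delta\}$, $\zeta^n=1$. For $k\ge1$ the residue theorem
gives
\begin{equation}\label{eq:residue}
	b_k(\eta)=\sum_{\zeta^n=1}\frac{\zeta^k}{2\pi\ii}\oint_{|s|=\delta}
	e^{ks}B(\zeta^{-1}e^{-s},\eta)\,ds .
\end{equation}
Fix $\zeta$, and regard the $j$-th factor of $B$ as a function of $(s,\eta_j)$ on a neighbourhood
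of the polydisc $|s|,|\eta_j|\le\delta$. There are three cases.
\begin{itemize}
\item If $j\notin I$, the factor is holomorphic. When $\zeta^2=1$ it is divisible by $s$, because
its numerator is $1-e^{-2s}$.
\item If $j\in I$ and $\zeta^2\ne1$, it is $(s-\ii\sigma_j\eta_j)^{-1}$ times a holomorphic function
equal to $1$ at the origin.
\item If $j\in I$ and $\zeta^2=1$, it is
$2s/(s^2+\eta_j^2)=(s-\ii\eta_j)^{-1}+(s+\ii\eta_j)^{-1}$ times such a function.
\end{itemize}
So $\zeta$ contributes nothing if $I=\emptyset$. Otherwise
\[
	B(\zeta^{-1}e^{-s},\eta)=s^\nu H(s,\eta)\sum_{\sigma\in\Sigma}\prod_{j\in I}(s-\ii\sigma_j\eta_j)^{-1},
\]
with $H$ holomorphic and $H(0,0)=c_{w,\zeta}$.

\emph{Divided differences.} For $g$ holomorphic on the closed disc, and nodes $\lambda_j$ inside it,
the Hermite--Genocchi formula~\cite{deboor} states that
\[
	\frac1{2\pi\ii}\oint\frac{g(s)\,ds}{\prod_{j\in I}(s-\lambda_j)}
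	=\int_{T_I}g^{(|I|-1)}\Bigl(\sum_j\tau_j\lambda_j\Bigr)d\tau .
\]
Apply it to $g(s)=e^{ks}s^\nu H(s,\eta)$ and substitute $s=\eps\rho$. The coefficient of $\zeta^k$
in~\eqref{eq:residue} becomes
\begin{equation}\label{eq:hg}
	\eps^{1-M(w,\zeta)}\sum_{\sigma\in\Sigma}\int_{T_I}
	\partial_\rho^{|I|-1}\bigl[e^{y\rho}\rho^\nu H(\eps\rho,\eps\theta)\bigr]_{\rho=\ii\theta\cdot v_\tau}\,d\tau .
\end{equation}

\emph{Expansion.} Replace $H$ by its Taylor polynomial of degree less than $R$, where $R\ge m$. In
\eqref{eq:hg} the point $\rho$ is purely imaginary and $|\rho|\le|\theta|_\infty$. Hence the
integrand changes by $O\bigl(\eps^R(1+y)^m(1+|\theta|)^{R+m}\bigr)$. Integrated against $|\hat h|$,
this is $O(\eps^{R-m})$.

The homogeneous part of degree $\ell$ contributes $\eps^\ell e^{\ii y\theta\cdot v_\tau}$ times a
polynomial in $(y,\theta,\tau)$. Its integral against $\hat h$ can be extended to all
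$\theta\in\R^m$ with a negligible error. The result is $\eps^\ell$ times a finite linear
combination of functions
\[
	y^a\int_{T_I}\tau^\beta(\partial^\gamma h)(yv_\tau)\,d\tau .
\]
These belong to $\mathcal A$, because $|v_\tau|_1=1$. In particular they are bounded on
$[0,\infty)$. As $R$ is arbitrary, the expansion follows. For $\ell=0$ use
$\partial_\rho^{|I|-1}(e^{y\rho}\rho^\nu)=\partial_y^\nu(y^{|I|-1}e^{y\rho})$.
\end{proof}

\subsection{The expansion}

\begin{theorem}[Local expansion]\label{thm:expansion}
In (U) and (I) there are unique functions $g_{\zeta,\ell}\in\mathcal A$ such that
\[
	\sqrt N\,\Pr(\dr=k)\sim\sum_{\ell\ge0}\eps^\ell\sum_{\zeta^n=1}\zeta^kg_{\zeta,\ell}(\eps k).
\]
Moreover $g_{1,0}=f$, and $g_{\bar\zeta,\ell}=\overline{g_{\zeta,\ell}}$ on the real line.
\end{theorem}

\begin{proof}
Insert Lemma~\ref{lem:spheres} in~\eqref{eq:characters}; the numbers $w^t$ do not depend on $N$.
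The pair $(w,\zeta)$ contributes to $\sqrt N\Pr(\dr=k)$ from the order $\eps^{m-M(w,\zeta)}$ on.
Let $w$ have order $q$, and let $I(w,\zeta)\ne\emptyset$, so that $\zeta$ is a power of $w$.
Counting the resonant edges gives
\begin{equation}\label{eq:M}
	M(w,\zeta)=\begin{cases}
	m,&\zeta=1,\ q=1,\\
	2(n/q-1)-m\le-1,&\zeta=1,\ q\ge2,\\
	2n/q-m\le1,&\zeta=-1,\\
	2n/q,&\zeta^2\ne1\ \ (\text{and then }q\ge p).
	\end{cases}
\end{equation}
Thus $M\le m$ in all cases. Only $w=1$ contributes to $g_{1,0}$, and it gives $f$.

For uniqueness, fix $y>0$, take $n$ consecutive integers $k$ next to $y\sqrt N$, and invert the
discrete Fourier transform. This determines the $g_{\zeta,\ell}(y)$ by induction on $\ell$. The
symmetry follows because the left side is real.
\end{proof}

\section{The first periodic term}\label{sec:first}

\subsection{Its order}

Let $a$ range over the integers with $1\le a<p/2$. Let $\sigma^a$ be the sign vector that equals
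$+1$ on the edges $j\equiv a$ and $-1$ on the edges $j\equiv-a\pmod p$, and is undefined elsewhere.
We abbreviate $\psi_{\sigma^a}$ to $\psi_a$. The cone of $\sigma^a$ consists of the histograms that
are constant on consecutive blocks of lengths
\[
	a,\ \ p-2a,\ \ 2a,\ \ p-2a,\ \ \ldots,\ \ 2a,\ \ p-2a,\ \ a ,
\]
which are alternately low and high, starting with a low one. There are $n/p$ high blocks. For a
primitive $p$-th root of unity $\zeta$, let $w_a$ be the $p$-th root of unity with $w_a^a=\zeta$,
and put
\[
	c(\zeta)=p^{-2n/p}\,(1-\zeta^{-2})^n\,\frac{\zeta-1}{\zeta+1}\ne0 .
\]

\begin{theorem}[Order of the sawtooth]\label{thm:order}
Assume (U) or (I). Then $g_{\zeta,\ell}=0$ for all $\zeta\ne1$ and $\ell<\kappa$, while
$g_{\zeta,\kappa}$ is not identically zero when $\zeta$ is a primitive $p$-th root of unity. The
terms of order $\kappa$ are as follows.
\begin{enumerate}
\item[(a)] Outside the exceptional case,
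\[
	g_{\zeta,\kappa}=2c(\zeta)\sum_{1\le a<p/2}\Rea(w_a^t)\,\psi_a
\]
for the primitive $p$-th roots $\zeta$, and $g_{\zeta,\kappa}=0$ for the other $\zeta\ne1$.
\item[(b)] In the exceptional case, $g_{\ii,\kappa}=2\,\ii^Nc(\ii)\,\psi_1[P_1\varphi]$. For
$\zeta\notin\{1,\pm\ii\}$ we have $g_{\zeta,\kappa}=0$, except that for $n=4$
\[
	g_{-1,2}(y)=-\frac1{2\sqrt\pi}\,\frac{d^2}{dy^2}\Bigl(\erf\bigl(y/\sqrt2\bigr)\erf(y)\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The leading pairs.} Since $2n/p\ge2$, formula~\eqref{eq:M} shows that the largest value of
$M(w,\zeta)$ with $\zeta\ne1$ is $2n/p$. It is attained exactly when $w$ has order $p$ and
$\zeta$ is a power of $w$ with $\zeta^2\ne1$. As $p$ is an odd prime or $4$, this means that both
are primitive $p$-th roots. For a given $\zeta$, these $w$ are the $w_a$, with sign vector
$\sigma^a$, and the $\bar w_a$, with sign vector $-\sigma^a$.

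For such a pair we claim that $c_{w,\zeta}=c(\zeta)$. From $\prod_{v^p=1,\,v\ne1}(1-v)=p$ we get
\[
	\prod_{v^p=1,\ v\ne\zeta^{\pm1}}K(\zeta^{-1},v)
	=\frac{(1-\zeta^{-2})^{p-2}}{\bigl(p/(1-\zeta^{-2})\bigr)^2}=\frac{(1-\zeta^{-2})^p}{p^2}.
\]
The indices $1,\ldots,n$ form $n/p$ full periods. The index $n$ is not an edge, so we divide by
$K(\zeta^{-1},1)=(\zeta+1)/(\zeta-1)$, and the claim follows. Since
$h_w=\Rea(w^t)\varphi+O(\eps)$, Lemma~\ref{lem:spheres} now gives the formula in~(a), and the
vanishing of all other periodic terms of order at most $m-2n/p$.

\emph{The exceptional case.} Here $4\mid n$, $3\nmid n$ and $\kappa=n/2$. For $w=\pm\ii$ we have
$\bar w^t=-w^t$, so $h_w$ is $w^t$ times the odd part of $h$. Its leading term is
$\eps w^tP_1\varphi$. The pairs $(\pm\ii,\ii)$ therefore start at the order $m-n/2+1=\kappa$. They
contribute equally, since both $w^t$ and $\psi_{\pm\sigma^1}[P_1\varphi]$ change sign from one to
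the other. Their sum is the stated expression.

A pair with $\zeta^2\ne1$ and $q>4$ has $q=5$ and $n\ge20$, or $q=7$ and $n\ge28$, or $n\ge q\ge8$.
In each case $m-2n/q>n/2$. A pair with $\zeta=-1$ starts at the order $2m-2n/q\ge n-2$. This exceeds
$n/2$ unless $n=4$ and $w=-1$, where it equals $n/2$.

For this last pair $I=\{1,3\}$, $\nu=1$, $c_{-1,-1}=\frac12$ and $w^t=-1$. Under $\varphi$ the
variables $x_2$, $x_1-x_3$ and $x_1+x_2+x_3$ are independent, with variances $\frac12$, $1$ and
$\frac12$. On the plane $x_2=0$ we have $|x|_1=\max(|x_1-x_3|,|x_1+x_3|)$. Hence
$\sum_{\sigma\in\Sigma}\psi_\sigma$ is the derivative of $\pi^{-1/2}\erf(y/\sqrt2)\erf(y)$, which
gives $g_{-1,2}$.

\emph{No further cancellation.} In (I) we have $t=0$, and the sum in~(a) is positive. In (U) we
examine $y\to\infty$. Let $E_a\subset\R^n$ be the space of vectors $\xi$ with sum zero that are
constant on the blocks. On the cone of $\sigma^a$ we have $|x|_1=\langle b,\xi\rangle$, where
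$b_j=2/(p-2a)$ on the high cells and $b_j=-1/a$ on the low cells. The vector $b$ lies in $E_a$, in
the relative interior of the cone, and
\[
	|b|^2=\frac np\Bigl(\frac4{p-2a}+\frac2a\Bigr)=\frac{2n}{a(p-2a)} .
\]
Let $U$ be a centered Gaussian vector on $E_a\cap b^\perp$ with covariance $n^{-1}$ times the
identity, and put $\xi_y=yb/|b|^2+U$. Since $\varphi$ is proportional to $e^{-n|\xi|^2/2}$, there
is a constant $C_a>0$ such that, for every polynomial $P$,
\begin{equation}\label{eq:tail}
	\psi_a[P\varphi](y)=C_a\,e^{-a(p-2a)y^2/4}\,
	\E\bigl[P(\xi_y)\,\mathbf 1\{\xi_y\in C_{\sigma^a}\}\bigr].
\end{equation}
The indicator equals $1$ outside an event of probability $O(e^{-cy^2})$.

Let $p$ be odd. The concave function $a(p-2a)$ takes the values $p-2$ and $(p-1)/2$ at the two
ends of its range, and the range is a single point for $p=3$. So it has a unique minimum, at
$a=(p-1)/2$. By~\eqref{eq:tail} that term dominates the sum in~(a) as $y\to\infty$. Its
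coefficient is not zero, because a root of unity of odd order is never purely imaginary.

Let $p=4$. For even $N$ the sum has one term, with coefficient $\pm1$. For odd $N$ we need
$\E P_1(\xi_y)$. Here $b_j=\pm1$, $|b|^2=n$ and $\sum_jb_j=\sum_jU_j=0$, so
\[
	\E\sum_j(\xi_y)_j^3=\frac{3y}n\,\E\sum_jb_jU_j^2 .
\]
The space $E_1\cap b^\perp$ is the orthogonal sum of two spaces of block-constant vectors with sum
zero. One is supported on the $n/4$ high blocks and has dimension $n/4-1$. The other is supported
on the $n/4+1$ low blocks and has dimension $n/4$. Therefore $\E\sum_jb_jU_j^2=-1/n$ and
$\E P_1(\xi_y)=-y/2$. By~\eqref{eq:tail}, $\psi_1[P_1\varphi](y)<0$ for all large $y$.
\end{proof}

We denote the first periodic term by
\[
	\Theta(k,y)=\sum_{\zeta\ne1}\zeta^kg_{\zeta,\kappa}(y).
\]
Outside the exceptional case it is carried by histograms with $2n/p+1$ flat blocks. These have
$n-1-2n/p$ ties between neighbouring cells, and each tie costs a factor $N^{-1/2}$.

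\subsection{Three, four and six cells}

By~\eqref{eq:kappa}, $\kappa\ge n/3-1$. So $\kappa\le1$ holds only for $n=3$, for $n=6$, and for
$n=4$ outside the exceptional case.

For $n=3$ we have $c(\zeta)=1$ and $\Theta=4\cos(2\pi k/3)\cos(2\pi t/3)\,\psi_1$. Under the
uniform null this recovers~\cite[Theorem~3.2]{exact}, where $f_{\mathrm v}=3\psi_1$. In both (U)
and (I) we have $f+\Theta\ge f-2\psi_1>0$. Since $\kappa\ge1$ for $n\ge4$, it follows that for
every $n\ge3$, every window $J$ and all large $N$,
\begin{equation}\label{eq:positive}
	\Pr(\dr=k)\ge c\,\eps\qquad(\eps k\in J),
\end{equation}
with a constant $c>0$.

Under the uniform null, $c(\ii)=\ii$ for $n=4$ and $c(e^{2\pi\ii/3})=-\ii/\sqrt3$ for $n=6$. Hence
\begin{align}
	n=4,\ N\text{ even}:\quad&\Theta(k,y)=-4\sin\frac{\pi(k+N)}2\,\psi_1(y),\qquad
	\psi_1(y)=\frac{e^{-y^2/2}\erf(y)}{\pi\sqrt2},\label{eq:four}\\
	n=6:\quad&\Theta(k,y)=\frac4{\sqrt3}\cos\frac{2\pi N}3\,\sin\frac{2\pi k}3\,\psi_1(y).\label{eq:six}
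\end{align}
The closed form in~\eqref{eq:four} comes from the three independent variables used in the last
proof. The responsible histograms are $X_1<X_2=X_3>X_4$ and $X_1<X_2>X_3=X_4<X_5>X_6$, together
with those in which all the inequalities are reversed.

\subsection{Local maxima}

Let $\mathcal M_N(J)$ be the number of integers $k$ with $\eps k\in J$ at which $\Pr(d=k)$ is larger
than both $\Pr(d=k-1)$ and $\Pr(d=k+1)$. We write $|\cdot|$ for Lebesgue measure.

\begin{theorem}[Local maxima]\label{thm:maxima}
Assume (U) and $n\ge4$, and let $J$ be a window. Then
\[
	\frac{\mathcal M_N(J)}{\sqrt N}\longrightarrow\begin{cases}
	\frac14\bigl|\{y\in J:-4\psi_1<f'<4\psi_1\}\bigr|,&n=4,\ N\text{ even},\\[2pt]
	\frac13\bigl|\{y\in J:-2\psi_1<f'<4\psi_1\}\bigr|,&n=6,\ 3\mid N,\\[2pt]
	\frac13\bigl|\{y\in J:-2\psi_1<f'<\psi_1\}\bigr|,&n=6,\ 3\nmid N,\\[2pt]
	0,&\text{otherwise}.\end{cases}
\]
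The first three limits are positive whenever $J$ contains a mode of $f$. In the last case
$\mathcal M_N(J)$ is bounded if the zeros of $f'$ in $J$ are simple.
\end{theorem}

\begin{proof}
If $\kappa=1$, Theorems~\ref{thm:expansion} and~\ref{thm:order} give, with $y=\eps k$,
\[
	N\bigl(\Pr(d=k+1)-\Pr(d=k)\bigr)=f'(y)+\Theta(k+1,y)-\Theta(k,y)+O(\eps).
\]
Read the increments of $\Theta$ over one period, starting with the one that leads into its crest.
By~\eqref{eq:four} and~\eqref{eq:six}, in the three cases they are $\psi_1$ times
\[
	(4,-4,-4,4),\qquad(2,-4,2),\qquad(2,-1,-1).
\]
The cyclic sequence of increments decreases only at the crest. For a constant $c\ne0$ the analytic
function $f'+c\psi_1$ is not zero at a mode of $f$, so it has finitely many zeros in $J$. Remove
small neighbourhoods of these zeros, for the values of $c$ just listed. On the rest of $J$, for
large $N$, only a crest can be a local maximum. It is one exactly when $f'$ plus the incoming
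increment is positive and $f'$ plus the outgoing increment is negative. Letting the neighbourhoods
shrink gives the three limits. Their defining inequalities hold strictly at a mode.

If $\kappa\ge2$, the same difference equals $f'(y)+O(\eps)$. A local maximum then requires
$f'(\eps k)=O(\eps)$. Since $f'$ has finitely many zeros in $J$, this holds for $o(\sqrt N)$ integers
$k$, and for a bounded number of them if the zeros are simple.
\end{proof}

The phases agree with the exact values reported in~\cite[Numerical observation~2.2]{limit}. At
$(N,n)=(300,4)$, formula~\eqref{eq:four} puts the crests at $k\equiv3\pmod4$, and the reported maxima
are $19$, $23$ and $27$. At $(200,6)$, formula~\eqref{eq:six} puts the crests at $k\equiv2$ and the
troughs at $k\equiv1\pmod3$. The reported mode is $29$, and the dip at $28$ separates it from the
secondary maximum at $27$.

\section{Lower bounds for continuous approximations}\label{sec:lower}

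\subsection{Measures and regularity}

We use the measures of~\cite[Section~5]{exact}. Let $h$ now denote the lattice step, and let $G_N$
be an approximation of the distribution function. Its continuity-corrected Kolmogorov error is the
maximum, over the support points $x$, of
\[
	\bigl|\Pr(\dr\le x)-G_N(x+h/2)\bigr| .
\]
At level $\alpha$ the \emph{half-span rule} rejects the support point $x$ when
$G_N(x-h/2)\ge1-\alpha$. The exact test rejects it when $\Pr(\dr\ge x)\le\alpha$. The level is
\emph{missed} if the two tests disagree at some support point. For a window $J$, let
$A_J=\{1-F(y):y\in J\}$ be the corresponding interval of levels.

A function that interpolates the exact law has no error, so a lower bound needs some restriction on
$G_N$. The following one is weak.

\begin{definition}\label{def:regular}
A sequence of functions $G_N:\R\to\R$ is \emph{regular} on the window $J$ if there are an integer
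$\mu\ge\kappa+2$ and a constant $C$ with the following property. The interval $\sqrt NJ$ can be cut
into $o(\sqrt N)$ pieces, in the interior of each of which $G_N$ is $C^\mu$ and satisfies either
$G_N^{(\mu)}\le C\eps^\mu$ throughout or $G_N^{(\mu)}\ge-C\eps^\mu$ throughout.
\end{definition}

The condition holds if $G_N^{(\mu)}$ changes sign $o(\sqrt N)$ times. Consider a normal, gamma or
beta density, with location, scale and shape depending on $N$ in any way, possibly multiplied by a
polynomial of degree $o(\sqrt N)$. On its support each derivative is a positive function times a
polynomial of degree $o(\sqrt N)$. So all these laws, and Edgeworth series of any fixed order, are
regular, even when they are fitted to the exact law.

The condition also holds if $y\mapsto G_N(\sqrt Ny)$ is bounded in $C^\mu(J)$. This covers the
inverse of a Cornish--Fisher quantile function whose rescaled coefficients converge, on a range where
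the limiting quantile function has a positive derivative.

\subsection{A regular function cannot follow an oscillation}

Let $\nabla$ be the backward difference operator.

\begin{lemma}\label{lem:rigid}
Given integers $\mu\ge2$, $\lambda\ge1$ and numbers $B,\eta>0$, there are $T$ and $\delta>0$ with
the following property. If $|u_k|\le B$ for $1\le k\le T$, and $\nabla^\mu u\ge-\delta$ wherever it is
defined, then some $\lambda$ consecutive terms differ from one another by at most $\eta$.
\end{lemma}

\begin{proof}
Otherwise take counterexamples with $T\to\infty$ and $\delta\to0$, and center them. A diagonal
subsequence converges to a bounded non-constant sequence $u$ on $\Z$ with $\nabla^\mu u\ge0$. Then
$\nabla^{\mu-1}u$ is monotone, and its partial sums are bounded because $\mu\ge2$. So its limits at
both ends are $0$, and it vanishes. Thus $u$ is a bounded polynomial, hence constant, a
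contradiction.
\end{proof}

\begin{proposition}\label{prop:barrier}
Let $\pi_N$ be probability laws on $\Z$, with distribution functions $F_N$, and let $\kappa\ge0$ be
an integer. Suppose that, uniformly for $y=\eps k\in J$,
\[
	\sqrt N\,\pi_N(k)=\gamma_N(y)+\eps^\kappa\bigl(\Theta(k,y)+o(1)\bigr).
\]
Here $\gamma_N$ is bounded in $C^j(J)$ for every $j$, and $\Theta$ is continuous in $y$ and
$\lambda$-periodic in $k$ with mean zero. Let $\Theta^*$ be the periodic solution of
$\nabla\Theta^*=\Theta$ with mean zero. For a non-empty $\lambda$-periodic set $\mathcal K\subset\Z$ put
\[
	\omega(y)=\tfrac12\Bigl(\max_{k\in\mathcal K}\Theta^*(k,y)-\min_{k\in\mathcal K}\Theta^*(k,y)\Bigr).
\]
Let $G_N$ be regular on $J$. If $\mathcal K\ne\Z$, assume also that $\kappa=0$ and that $G_N$ is
non-decreasing. Then for every $\eta>0$ and every window $J'\subset J$ there is $c>0$ such that, for
all large $N$, at least $c\sqrt N$ integers $k\in\mathcal K\cap\sqrt NJ'$ satisfy
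\begin{equation}\label{eq:gap}
	\bigl|F_N(k)-G_N(k+\tfrac12)\bigr|\ge\bigl(\omega(\eps k)-\eta\bigr)\eps^{\kappa+1}.
\end{equation}
\end{proposition}

\begin{proof}
Put $e_k=\eps^{-\kappa-1}\bigl(G_N(k+\frac12)-F_N(k)\bigr)$ and $u_k=e_k+\Theta^*(k,\eps k)$. Since
$\nabla F_N=\pi_N$, the periodic terms cancel in $\nabla u$ up to $o(1)$. The term $\gamma_N$
contributes $O(\eps^{\mu-1-\kappa})=o(1)$ to $\nabla^\mu u$. Hence
\[
	\nabla^\mu u_k=\eps^{-\kappa-1}\nabla^\mu G_N(k+\tfrac12)+o(1).
\]
Within one piece, $\nabla^\mu G_N$ is an average of $G_N^{(\mu)}$. So there either
$\nabla^\mu u\ge-o(1)$ or $\nabla^\mu u\le o(1)$, uniformly.

Take a run of $T+2\lambda$ consecutive integers $k\in\sqrt NJ'$ whose points $k+\frac12$ lie inside
one piece. Suppose that~\eqref{eq:gap} fails at all its members in $\mathcal K$. Then
$|e_k|\le\max_J\omega$ at those members. If $\mathcal K\ne\Z$, then between consecutive members of
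$\mathcal K$ the function $G_N$ is monotone and $F_N$ changes by $O(\eps)$. So in both cases
$|u_k|\le B$ on $T$ consecutive integers of the run, with $B$ independent of $N$ and $T$.

Choose $T$ by Lemma~\ref{lem:rigid}, and apply the lemma to $u$ or to $-u$. For large $N$ it gives
$\lambda$ consecutive integers on which $u$ varies by at most $\eta$. Let $y$ be $\eps$ times one of
them. Among them are $k',k''\in\mathcal K$ at which $\Theta^*(\cdot,y)$ takes its maximum and its
minimum over $\mathcal K$. Therefore
\[
	e_{k''}-e_{k'}\ge2\omega(y)-\eta-o(1).
\]
The failure of~\eqref{eq:gap} gives $e_{k''}-e_{k'}\le2\omega(y)-2\eta+o(1)$, a contradiction. So
every such run contains a solution of~\eqref{eq:gap} in $\mathcal K$. The interval $\sqrt NJ'$
contains a number of disjoint runs proportional to $\sqrt N$, and only $o(\sqrt N)$ of them meet a
cut point.
\end{proof}

\subsection{The optimal accuracy}

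In (U) and (I), let $F_N$ be the distribution function of $\dr$, and put
\[
	\Theta^*(k,y)=\sum_{\zeta\ne1}\frac{\zeta^{k+1}}{\zeta-1}\,g_{\zeta,\kappa}(y),\qquad
	\omega(y)=\tfrac12\Bigl(\max_k\Theta^*(k,y)-\min_k\Theta^*(k,y)\Bigr).
\]
We have $\omega(y)=0$ only if all the $g_{\zeta,\kappa}(y)$ with $\zeta\ne1$ vanish. By
Theorem~\ref{thm:order} and analyticity, $\omega$ is positive on $(0,\infty)$ except at isolated
points.

\begin{theorem}[Optimal accuracy]\label{thm:optimal}
Assume (U) or (I).
\begin{enumerate}
\item[(a)] If $G_N$ is regular on the window $J$, then
\[
	\liminf_{N\to\infty}\ N^{(\kappa+1)/2}\max_{k\in\sqrt NJ}\bigl|F_N(k)-G_N(k+\tfrac12)\bigr|
	\ \ge\ \max_J\omega>0 .
\]
For some $c>0$ and all large $N$, the missed levels in $A_J$ have measure at least
$cN^{-\kappa/2}$.
\item[(b)] For every $\eta>0$ there is a sequence $G_N$, regular on every window, such that for all
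large $N$ and all $k\ge0$
\[
	\bigl|F_N(k)-G_N(k+\tfrac12)\bigr|\le\bigl(\omega(\eps k)+\eta\bigr)N^{-(\kappa+1)/2}.
\]
For every window $J$, its missed levels in $A_J$ have measure $O(N^{-\kappa/2})$.
\end{enumerate}
\end{theorem}

By~\eqref{eq:positive} the integers in~(a) are support points. So the optimal constant for the
Kolmogorov error of sequences that are regular on every window is $\sup_{y>0}\omega(y)$.

\begin{proof}
(a) Apply Proposition~\ref{prop:barrier} with $\gamma_N=\sum_{\ell\le\kappa}\eps^\ell g_{1,\ell}$ and
$\mathcal K=\Z$. Taking $J'$ small and next to a maximum point of $\omega$ gives the first assertion.

For the second, choose $\eta>0$ and $J'$ in the interior of $J$ with $\omega\ge2\eta$ on $J'$. If
$1-\alpha$ lies strictly between $F_N(k)$ and $G_N(k+\frac12)$, then exactly one of the two tests
rejects the value $k+1$. So each of the $c\sqrt N$ solutions of~\eqref{eq:gap} gives an interval of
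missed levels, of length $\eta\eps^{\kappa+1}$, with one end at $1-F_N(k)$. These intervals lie in
$A_J$ for large $N$, because $F_N(k)-F(\eps k)\to0$ uniformly. By~\eqref{eq:positive} the points
$F_N(k)$ are separated by a constant multiple of $\eps$, so each level is covered a bounded number of
times. The union therefore has measure at least a constant times $\eps^\kappa$.

(b) Since $\dr\le4N$, we may sum the expansion of Theorem~\ref{thm:expansion}, cut off at
$\ell<\kappa+3$, over the integers greater than $k$. The total error in $1-F_N(k)$ is
$O(\eps^{\kappa+2})$. For $g\in\mathcal A$, the midpoint Euler--Maclaurin formula expands
$\eps\sum_{j>k}g(\eps j)$ in powers of $\eps$, uniformly in $k\ge0$. The coefficients are smooth
functions of $\eps(k+\frac12)$ with bounded derivatives. For $\zeta\ne1$, two summations by parts give
\[
	\sum_{j>k}\zeta^jg(\eps j)=\frac{\zeta^{k+1}}{1-\zeta}\,g(\eps k)+O(\eps).
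\]
Consequently, uniformly in $k\ge0$,
\[
	F_N(k)=\Gamma_N\bigl(\eps(k+\tfrac12)\bigr)+\eps^{\kappa+1}\Theta^*(k,\eps k)+O(\eps^{\kappa+2}),
\]
where each derivative of $\Gamma_N$ is bounded on $[0,\infty)$, uniformly in $N$.

The function $\frac12(\max_k\Theta^*+\min_k\Theta^*)$ is bounded and uniformly continuous on
$[0,\infty)$. Choose a smooth $\beta$ with bounded derivatives that is within $\eta/2$ of it. Put
$G_N(x)=\Gamma_N(\eps x)+\eps^{\kappa+1}\beta(\eps x)$ for $x\ge0$, and $G_N(x)=0$ for $x<0$. This
sequence is regular and satisfies the bound. If $\alpha\in A_J$ is missed, then $1-\alpha$ lies
between $F_N(k)$ and $G_N(k+\frac12)$ for some $k=O(\sqrt N)$. Each such $k$ accounts for a measure
$O(\eps^{\kappa+1})$.
\end{proof}

Under the uniform null with $n=3$, the function $\omega$ equals $\frac23f_{\mathrm v}$ if $3\mid N$
and $\frac13f_{\mathrm v}$ otherwise. For $n=4$ and even $N$, formula~\eqref{eq:four} gives
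\[
	\omega(y)=\frac{\sqrt2}\pi\,e^{-y^2/2}\erf(y),
\]
so the best attainable error is asymptotically about $0.24/N$.

\subsection{A general null}

Let $N$ now stay in any one residue class modulo $L$. Following~\cite{exact}, put $V=L\dr$,
$\delta_j=q_{j+1}-q_j$ and
\[
	s=\gcd\bigl(L,\,2N\gcd\nolimits_j\delta_j\bigr),\qquad
	\rho_N(\sigma)=-N\sum_j\sigma_j\delta_j\quad(\sigma\in\{\pm1\}^m).
\]
By~\cite[Theorem~3.1(c)]{exact}, the support of $V$ lies in one coset of $s\Z$, and for all large $N$
the lattice step of $\dr$ is exactly $h=1/Q$, where $Q=L/s$. Define
\[
	\chi_\sigma(v)=\begin{cases}
	3\cdot\mathbf 1\{v\equiv-3\sigma_1Nq_2\ \ (\mathrm{mod}\ 3L)\},&n=3,\ \sigma_2=-\sigma_1,\\
	\mathbf 1\{v\equiv\rho_N(\sigma)\ \ (\mathrm{mod}\ L)\},&\text{otherwise}.\end{cases}
\]
In the first case, too, $\chi_\sigma(v)\ne0$ implies $v\equiv\rho_N(\sigma)\pmod L$.

\begin{theorem}[Local limit law under a general null]\label{thm:generallocal}
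Let $n\ge3$ and let $J$ be a window. Uniformly over the integers $v$ with $y=\eps v/L\in J$,
\[
	\sqrt N\,\Pr(V=v)=\sum_{\sigma\in\{\pm1\}^m}\chi_\sigma(v)\,\psi_\sigma(y)+o(1).
\]
\end{theorem}

\begin{proof}
Give a zero edge the sign $+$, and consider the vectors $\tilde D$ with sign pattern $\sigma$. Their
coordinates are $\sigma_j\tilde D_j=\theta_j+i_j$, with integers $i_j\ge0$ and fixed
$\theta_j\in[0,1]$ such that $\theta_j\equiv-\sigma_jN\Delta_j\pmod1$. The equation $V=v$ forces
$v\equiv\rho_N(\sigma)\pmod L$, and it fixes $k=\sum_ji_j=v/L-\sum_j\theta_j$.
Condition~\eqref{eq:congruence} prescribes the residue of $\sum_jj\sigma_ji_j$ modulo $n$.

For $n\ge4$ the numbers $2\sigma_2-\sigma_1\in\{\pm1,\pm3\}$ and $3\sigma_3-\sigma_1\in\{\pm2,\pm4\}$
are coprime. For $n=3$ and $\sigma_1=\sigma_2$ the first of them is $\pm1$. In these cases the
congruence selects a coset of a sublattice of index $n$ among the integer points with $\sum_ji_j=k$.
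By Lemma~\ref{lem:stirling} with $R=2$, the probability is, up to $O(\eps^2)$, the sum of
$n\eps^m\varphi(\eps z)$ over the selected points of the simplex. This is a Riemann sum, and it equals
$\eps(\psi_\sigma(y)+o(1))$ uniformly on $J$.

For $n=3$ and $\sigma_2=-\sigma_1$ we have $\sum_jj\sigma_ji_j\equiv\sigma_1k\pmod3$. So all points of
the segment are selected for one class of $v$ modulo $3L$, and none for the other classes. The Riemann
sum is then three times as large. The identity $V=3\sigma_1(LX_2-Nq_2)$ identifies the class.
\end{proof}

\begin{theorem}[Lower bound under a general null]\label{thm:general}
Let $n\ge3$, and suppose that $Q$ does not divide $2^{n-1}$. Let $G_N$ be non-decreasing and regular
on a window $J$, with $\kappa=0$ in Definition~\ref{def:regular}. Then there is $c>0$ such that, for
all large $N$ in the residue class, the continuity-corrected Kolmogorov error of $G_N$ is at least
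$cN^{-1/2}$, and the missed levels in $A_J$ have measure at least $c$.
\end{theorem}

\begin{proof}
Write the lattice points of $V$ as $v_0+sk$, with $v_0$ fixed. Put
\[
	W(k,y)=\sum_\sigma\chi_\sigma(v_0+sk)\,\psi_\sigma(y).
\]
This function has period $3Q$ in $k$, and its mean is $f(y)/Q$. By Theorem~\ref{thm:generallocal},
after an affine change of variable and on any window inside the interior of $J$,
Proposition~\ref{prop:barrier} applies with $\kappa=0$ and $\Theta=W-f/Q$.

Let $\mathcal K_0$ be the set of $k$ for which some $\chi_\sigma(v_0+sk)$ is not zero. In the window,
these points have mass at least a constant times $\eps$. The gaps between consecutive elements of
$\mathcal K_0$ have greatest common divisor $1$. Indeed, the differences of the numbers $v_0+sk$,
$k\in\mathcal K_0$, include $L$ and, for each $j$, a number congruent to $2N\delta_j$ modulo $L$.
These generate $s\Z$.

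Take $\mathcal K=\mathcal K_0$ or $\mathcal K=\mathcal K_0-1$, and suppose that $\omega$ vanishes on a
window. Then $\Theta^*(\cdot,y)$ is constant on $\mathcal K$. For consecutive elements $k'<k''$ of
$\mathcal K_0$ this means that
\[
	W(k^\circ,y)=\frac{k''-k'}Q\,f(y),
\]
where $k^\circ=k''$ for the first choice of $\mathcal K$ and $k^\circ=k'$ for the second. By
analyticity the identity holds for all $y>0$. As $y\downarrow0$, every $\psi_\sigma(y)$ is asymptotic
to $\varphi(0)y^{m-1}/(m-1)!$, so $\psi_\sigma/f\to2^{-m}$. Therefore
\[
	\frac{2^m(k''-k')}Q=\sum_\sigma\chi_\sigma(v_0+sk^\circ)\in\Z .
\]
The gaps have no common factor, so $Q\mid2^m$, contrary to the hypothesis.

Hence, for either choice of $\mathcal K$, there are $\eta>0$ and a window inside the interior of $J$ on
which $\omega\ge2\eta$. With $\mathcal K=\mathcal K_0$, inequality~\eqref{eq:gap} bounds the error at
support points. With $\mathcal K=\mathcal K_0-1$, each solution $k$ of~\eqref{eq:gap} is followed by a
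support point whose mass is at least a constant times $\eps$. The count of missed levels in the proof
of Theorem~\ref{thm:optimal}(a) then applies with $\kappa=0$.
\end{proof}

The hypothesis holds whenever $L$ is odd and some $N\Delta_j$ is not an integer, since $Q$ is then odd
and greater than $1$. Take the profile $\mathbf q=(1,3,2,4,1)$ of~\cite{exact}, with $L=11$. When
$11\mid N$, the optimal error has order $N^{-3/2}$. In each of the ten other classes no regular
distribution function does better than the order $N^{-1/2}$, and the measure of the missed levels stays
bounded away from zero.

\section{Open problems}\label{sec:open}

\begin{enumerate}
\item \textbf{The borderline cases.} Under the uniform null, $\kappa=2$ for $n=5$, for $n=9$, and for
$n=4$ with $N$ odd. The second differences of the periodic term then have the same order as those of
the smooth part. Whether any secondary maximum persists near the mode depends on a comparison of
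$\Theta$ with $f''$, which we have not carried out.
\item \textbf{The remaining nulls.} Find the optimal order when $Q\mid2^{n-1}$, the null is not uniform
and $L\nmid N$.
\item \textbf{A growing number of cells.} Our constants depend on $n$. How large must $N$ be, in terms
of $n$, before the term of period $p$ dominates the parity imbalance, which is visible in the tables
of~\cite{limit} for small $N/n$?
\end{enumerate}

\section*{Conclusion}

For fixed $n\ge3$, under the uniform null or with integer expected counts, the order of the sawtooth of
the DTV is set by the least divisor of $n$ above $2$, with one parity exception. Through it we
obtained the optimal error of regular continuous approximations, including the constant, and the
special role of three, four and six cells. When the lattice step is $1/Q$ with $Q\nmid2^{n-1}$, no
regular distribution function combined with the half-span rule returns the exact critical value for
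asymptotically almost all levels. In that case, fitting more moments cannot replace the exact tail
computation recommended in~\cite{exact}.

\end{document}
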